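# Limits of Nesterov's Restarting Strategy in an Infeasible Interior-Point Arc-search Method for Linear Programming Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Iida and Yamashita added a momentum term to an infeasible arc-search interior-point method and stated an $O(nL)$ iteration bound for every restarting parameter $\beta\in(0,1)$. We show that this statement is false for every fixed $\beta$: on a problem with one equality constraint and sufficiently many variables, the second iterate has a negative component. The largest $\beta$ up to which the iterates always stay in the neighborhood of radius $\theta$ is of order $1/\sqrt n$. For large $n$, it equals $(2\sqrt\theta+O(\theta))/\sqrt n$.

The natural correction is to recenter at the duality measure obtained after the momentum step. It preserves the neighborhood, but for every fixed $\beta$ and $\theta$ it can need $2^{\Omega(n^{1/30})}$ iterations with $L=O(n^{1/30})$. An additional acceptance test restores the $O(nL)$ bound for all $\beta$. These results concern the neighborhood-based method in exact arithmetic, not its Mehrotra type variant.

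**Keywords:** interior-point method, arc-search, Nesterov's restarting method, lower bound, linear programming.

## 1 Introduction

Polynomial iteration bounds have guided the design of interior-point methods for linear programming (LP) since Karmarkar [7]; see Wright [13]. Arc-search methods [14] move along an ellipse fitted to the central path. Yang and Yamashita [16] proved an $O(nL)$ bound for such a method with an infeasible initial point, where $n$ is the number of variables and $L$ is the logarithm of the required reduction. An $O(\sqrt nL)$ bound has been reported for a different arc-search method [15]. Neither method uses momentum.

Iida and Yamashita [6] introduced a momentum step in the spirit of Nesterov [11]. It changes each primal variable by a fraction at most $\beta$, and it is adopted if the new point is well centered. Their Lemma 4.6 states that all iterates remain in the neighborhood. Their Theorem 4.2 concludes that $O(nL)$ iterations suffice for any $\beta\in(0,1)$.

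However, the centrality test cannot detect a uniform scaling of the primal vector. An adopted step can therefore reduce the duality measure by the factor $1-\beta$. The corrector must then either undo this change or accept it, and we show that both choices fail.

Earlier negative results are of a different kind. The examples of Todd and Ye [12], Deza, Nematollahi and Terlaky [4], and Gu and Roos [5] limit improvements of valid polynomial bounds or of their proofs. The exponential lower bounds in [1, 3] require an exponentially large $L$; see also [2]. Kojima, Megiddo and Mizuno [8] prevent the duality gap from decreasing faster than the residuals, and our second example exploits the absence of such a safeguard. To our knowledge, the failure of the bound in [6] has not been reported in the literature.

Let $\chi\in[0,1]$ be the weight that the corrector target gives to the duality measure before the momentum step. The method of [6] has $\chi=1$. For every radius $\theta$ and every $\beta$ allowed in [6], we prove the following.

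1. If $\chi>0$ and $n\ge1+225/(\chi\beta(1-\beta))^2$, the second iterate can leave the nonnegative orthant (Theorem 4.2).
2. If $\chi=0$, the method is well defined, but it can need $2^{\Omega(n^{1/30})}$ iterations with $L=O(n^{1/30})$ (Theorem 4.4).
3. For $\chi=1$, the safe range of $\beta$ has order $1/\sqrt n$, with asymptotic constant $2\sqrt\theta+O(\theta)$ (Theorem 4.3). The $O(nL)$ bound holds for $\beta$ up to this order, and for all $\beta$ after one more acceptance test (Theorem 4.1).

Thus no fixed $\chi$ makes the unmodified method polynomial for any fixed $\beta$. Both examples start from an exactly centered point that dominates an optimal solution up to a factor of 2.

Section 2 recalls the method, and Section 3 constructs the examples. The proofs are in Section 4, and Section 5 lists open questions.

### 1.1 Notations

The vector of ones is $e$. Componentwise products and quotients are written $x\circ s$ and $x/s$, and $\|\cdot\|$ is the Euclidean norm. For an angle $\alpha\in[0,\pi/2]$, we put $S=\sin\alpha$ and $C=1-\cos\alpha$, so that $S^2/2\le C\le S^2$.

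## 2 Preliminaries

We consider the problem $\min\{c^\top x: Ax=b,\ x\ge0\}$ with $x\in\mathbb R^n$. Its dual constraints are $A^\top\lambda+s=c$ and $s\ge0$. Let $r_b=Ax-b$, $r_c=A^\top\lambda+s-c$ and $\mu=x^\top s/n$.

**Assumption 2.1.** The matrix $A$ has full row rank, and both problems are strictly feasible.

As in [6], fix $0<\theta<1/(2+\sqrt2)$, so that $\theta<0.293$. Suppressing $\lambda$, let
$$\mathcal N(\theta)=\{(x,s)>0:\ \|x\circ s-\mu e\|\le\theta\mu\}.$$
The initial point satisfies, for some $\rho\ge1$ and some optimal solution,
$$(x^0,s^0)\in\mathcal N(\theta),\qquad x^*\le\rho x^0,\qquad s^*\le\rho s^0. \tag{1}$$
For a stopping threshold $\epsilon$, we put $L=\ln(\mu_0/\epsilon)$ and assume $L\ge1$.

### 2.1 Arc-search interior-point method with restarting

The Newton system at $(x,s)$ with right-hand side $(r_1,r_2,r_3)$ is
$$A\Delta x=r_1,\qquad A^\top\Delta\lambda+\Delta s=r_2,\qquad s\circ\Delta x+x\circ\Delta s=r_3 .$$

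**Algorithm 1** (for $\chi=1$, this is Algorithm 1 of [6]). For $k=0,1,\dots$:

1. Stop if $\mu_k\le\epsilon$, $\|r_b^k\|\le\epsilon\|r_b^0\|/\mu_0$ and $\|r_c^k\|\le\epsilon\|r_c^0\|/\mu_0$.
2. For $k\ge1$, let $\delta=x^k-x^{k-1}$ and
$$\beta_k=\min\left\{\frac{\beta}{\|\delta/x^k\|_\infty},\ \min_j\left|\frac{(r_b^k)_j}{(r_b^k-r_b^{k-1})_j}\right|\right\}, \tag{2}$$
where $j$ ranges over the nonzero denominators. Adopt the candidate $z^k=x^k+\beta_k\delta$ if $(z^k,s^k)\in\mathcal N(\theta)$. Otherwise, or if $k=0$ or $\delta=0$, set $z^k=x^k$. Let $\mu_k^z=(z^k)^\top s^k/n$.
3. Solve the Newton system at $(z^k,s^k)$ with right-hand side $(Az^k-b,r_c^k,z^k\circ s^k)$ to obtain $(\dot z,\dot\lambda,\dot s)$. Solve it with $(0,0,-2\dot z\circ\dot s)$ to obtain $(\ddot z,\ddot\lambda,\ddot s)$. Put $x(\alpha)=z^k-S\dot z+C\ddot z$, and define $\lambda(\alpha)$ and $s(\alpha)$ likewise.
4. Take the largest $\alpha_k\le\pi/2$ such that, for all $\alpha\in(0,\alpha_k]$,
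$$(x(\alpha),s(\alpha))>0,\qquad \|x(\alpha)\circ s(\alpha)-(1-S)\mu_k^ze\|\le2\theta(1-S)\mu_k^z. \tag{3}$$
5. Let $\hat\mu_k=\chi\mu_k+(1-\chi)\mu_k^z$. Obtain the next iterate by a full Newton step from the endpoint of the arc, with right-hand side $(0,0,(1-\sin\alpha_k)\hat\mu_ke-x(\alpha_k)\circ s(\alpha_k))$.

If (3) holds on all of $(0,\pi/2)$, the endpoint of the arc is optimal and we stop there.

Step 2 gives $\|z^k/x^k-e\|_\infty\le\beta$, and hence $|\mu_k^z/\mu_k-1|\le\beta$. Since $\Delta x^\top\Delta s=0$ in Step 5, we have $\mu_{k+1}=(1-\sin\alpha_k)\hat\mu_k$.

At every visited point,
$$r_b=p\,r_b^0,\qquad r_c=d\,r_c^0,\qquad 0\le p\le d\le1, \tag{4}$$
where we take $p=0$ if $r_b^0=0$. Indeed, the arc multiplies $p$ and $d$ by $1-S$, and the corrector preserves them. The second term in (2) equals $p_k/(p_{k-1}-p_k)$, so Step 2 replaces $p_k$ by a number in $[0,p_k]$.

We call a candidate *full* if $\beta_k$ equals the first term in (2), and *truncated* otherwise. A full candidate $z$ has $\|z/x^k-e\|_\infty=\beta$. A truncated candidate has $p=0$.

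We write $u=\dot z/z^k$, $v=\dot s/s^k$, $u'=\ddot z/z^k$ and $v'=\ddot s/s^k$. Then $u+v=e$ and $u'+v'=-2u\circ v$. Using $S^2-2C=-C^2$, we obtain the expansion used in [6, 16]:
$$\frac{x(\alpha)\circ s(\alpha)}{z^k\circ s^k}=(1-S)e+E,\qquad E=(u'\circ v'-u\circ v)C^2-(u\circ v'+u'\circ v)SC. \tag{5}$$

For the corrector, put $q=x(\alpha_k)\circ s(\alpha_k)/\mu_{k+1}$, $\xi=\Delta x/x(\alpha_k)$ and $\eta=\Delta s/s(\alpha_k)$. Then
$$\xi+\eta=e/q-e,\qquad \sum_iq_i\xi_i\eta_i=0,\qquad \frac{x^{k+1}\circ s^{k+1}}{\mu_{k+1}}=e+q\circ\xi\circ\eta. \tag{6}$$

## 3 The proposed examples

### 3.1 A problem with one constraint

For $\kappa\ge1$ and $0<b\le1$, let $a=(\kappa,1,\dots,1)\in\mathbb R^n$ and consider
$$\min\ e^\top x\quad\text{subject to}\quad a^\top x=b,\ x\ge0,\qquad (x^0,\lambda^0,s^0)=(e,0,e). \tag{A}$$
Assumption 2.1 holds. The optimal solution $x^*=(b/\kappa,0,\dots,0)$, $s^*=e-a/\kappa$ satisfies (1) with $\rho=1$.

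### 3.2 A problem with exponentially many basis changes

The second example contains a parametric LP with exponentially many optimal bases, a phenomenon shown by Murty [10]. We build it from the tent-map expansion of the parabola, as used by Yarotsky [17]. Repeating variables to steer the central path is an idea taken from [4].

For $f=(f_i^+,f_i^-)_{i=1}^M$, define the linear forms
$$h=f_M^++f_M^-,\qquad y_{i-1}=\frac{f_i^+-f_i^-}2,\qquad y_M=0,\qquad \ell=\sum_{i=1}^M4^{-i}(2f_i^++2f_i^--h),$$
and the cone
$$K=\{f\ge0:\ f_i^++f_i^-=h+y_i\ \ (1\le i<M)\}.$$
On $K$ we have $f_i^\pm=(h+y_i)/2\pm y_{i-1}$. Backward induction gives $|y_i|\le h$, so $f_i^\pm\le2h$ and $|\ell|\le h$. The point $e/2$ lies in $K$ and has $h=1$.

**Lemma 3.1.** Let $y_0^*\in(-1,1)$ be an odd multiple of $2^{-M}$, and put $y_i^*=2|y_{i-1}^*|-1$.

(i) These numbers define a point $f^*\in K$ with $h=1$. Different values of $y_0^*$ give different sign vectors of $(y_0^*,\dots,y_{M-1}^*)$.

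(ii) The function $V=\ell-2y_0^*y_0+(y_0^*)^2$ vanishes at $f^*$. If $f\in K$ has $h=1$ and $V(f)<4^{-M}/M^2$, then $(y_0,\dots,y_{M-1})$ has the same signs at $f$ as at $f^*$.

*Proof.* For $i<M$, the number $y_i^*$ is an odd multiple of $2^{i-M}$ in $(-1,1)$. Hence $y_M^*=0$, and the signs determine the sequence through $y_{i-1}^*=\pm(1+y_i^*)/2$. This proves (i).

If $h=1$, then $f_i^+f_i^-=(1+y_i)^2/4-y_{i-1}^2$. Telescoping gives
$$\ell=y_0^2+\sum_i4^{1-i}f_i^+f_i^-,\qquad V=(y_0-y_0^*)^2+\sum_i4^{1-i}f_i^+f_i^- .$$
Thus $V(f^*)=0$, and $\min\{f_i^+,f_i^-\}\le2^{i-1}\sqrt V$. Since $y_i=2|y_{i-1}|-1+2\min\{f_i^+,f_i^-\}$, induction yields
$$|y_i-y_i^*|\le(i+1)2^i\sqrt V<2^{i-M}\le|y_i^*|\qquad(i<M).\qquad\square$$

For $M\ge2$ and $N=M^{30}$, our second problem is
$$\begin{aligned}\min\ \ &\sum_{i=1}^Nx_i+\sum_{j=1}^M(h+N^{-2}\ell)(f^j)+\sum_{j=1}^M\tilde x_j\\ \text{subject to}\ \ &\sum_{i=1}^Nx_i-2\sum_{j=1}^Mh(f^j)=-1,\qquad x_i,\tilde x_j\ge0,\qquad f^j\in K.\end{aligned} \tag{B}$$
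It has $n=N+2M^2+M$ variables, and each coefficient is rational with $O(M)$ bits. It satisfies Assumption 2.1; in particular, its cost vector is positive.

We call the $x_i$ *ballast* variables and the $\tilde x_j$ *gauge* variables. The displayed equation is the *linking row*, and its coefficient vector is denoted by $a$. The other equations are the *cone rows*.

The ballast and gauge variables and their slacks start at 1. Each copy of $K$ starts at the minimizer $f^0$ of $F-\sum_i\ln(f_i^+f_i^-)$ over $K$, where $F=h+N^{-2}(\ell+2y_0)$, with slack $e/f^0$. Thus $x^0\circ s^0=e$.

By optimality, $e/f^0-\nabla F$ is a combination of cone rows. We can therefore choose $\lambda^0$ so that $r_c^0$ equals $2N^{-2}\nabla y_0$ on each copy and vanishes elsewhere.

Suppose that $s$ has dual residual $d\,r_c^0$ and ballast value $s_b$. Then $s$ differs from $c+d\,r_c^0+(s_b-1)a$ by a combination of cone rows. Hence its restriction to any copy satisfies
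$$s^\top f=(3-2s_b)h+N^{-2}(\ell+2dy_0)\qquad(f\in K). \tag{7}$$

**Lemma 3.2.** The initial point of (B) satisfies (1) with $\rho=2$. Every visited point satisfies the cone rows and
$$a^\top x=pD-1,\qquad\text{where }0<D<N. \tag{8}$$

*Proof.* We have $F(f^0)=2M$ and $h/2\le F\le2h$. Hence $M\le h(f^0)\le4M$, which gives (8) with $D=a^\top x^0+1$. It also gives $s^0\ge e/(8M)$ on each copy. There $e^\top s^0/2=F(e/2)\le2$, so $f^0\ge e/4$.

Let $\ell^*\in[0,1]$ be the minimum of $\ell$ on $K\cap\{h=1\}$. An optimal solution puts a minimizer, divided by $2M$, on every copy and zero elsewhere. Its entries are at most $1/M$.

By (7) and complementarity, an optimal slack has $3-2s_b^*=-N^{-2}\ell^*$, so $s_b^*<2$. Applying (7) to $f=e/2$ bounds its entries on the copies by $2N^{-2}$. The gauge slacks equal 1. $\square$

## 4 Theoretical proof

### 4.1 Convergence when the duality measure is controlled

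The estimates in this subsection follow standard arguments [9, 13, 16]. We include them because the constant in Lemma 4.1 determines the threshold. For $0\le\gamma\le1/2$, define the increasing function
$$\Phi_n(\gamma)=\frac{\sqrt{(\gamma n^{1/2}+2\theta(1+\gamma))^4+(\gamma n^{1/4}+2\theta(1+\gamma))^4}}{4(1-\gamma)(1-2\theta)} .$$
We have $\Phi_n(0)=\sqrt2\theta^2/(1-2\theta)<\theta$ and $\Phi_n(\tau/\sqrt n)\le\Phi_1(\tau)$. Hence there is $\tau_\theta\in(0,1/2]$ such that $\Phi_n(\tau_\theta/\sqrt n)\le\theta$ for all $n$.

**Lemma 4.1.** If $|\mu_k^z/\hat\mu_k-1|\le\gamma$ and $\Phi_n(\gamma)\le\theta$, then $(x^{k+1},s^{k+1})\in\mathcal N(\theta)$.

*Proof.* Put $r=\sqrt q\circ(\xi+\eta)=(e-q)/\sqrt q$ and $r'=\sqrt q\circ(\xi-\eta)$. By (6), $\|r'\|=\|r\|$. Therefore
$$16\|q\circ\xi\circ\eta\|^2=\sum_i(r_i^2-r_i'^2)^2\le\|r\|_4^4+\|r\|^4 .$$
By (3), $q_i\ge(1-\gamma)(1-2\theta)$ and $\|e-q\|_j\le\gamma n^{1/j}+2\theta(1+\gamma)$ for $j=2,4$. Thus $\|q\circ\xi\circ\eta\|\le\Phi_n(\gamma)$.

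After a fraction $t\in[0,1]$ of the corrector step, the normalized products are $(1-t)q+te+t^2q\circ\xi\circ\eta>0$. So no variable changes sign. $\square$

In particular, Algorithm 1 is always well defined when $\chi=0$.

**Lemma 4.2.** If $(z^k,s^k)\in\mathcal N(\theta)$ and $U\ge\max\{1,\|u\|_\infty,\|v\|_\infty,\|u\circ v\|^{1/2}\}$, then $\sin\alpha_k\ge\theta/U$.

*Proof.* The vectors $u'$ and $v'$ are orthogonal with respect to the weights $z_i^ks_i^k$, and these weights differ by a factor less than 2. Hence $\|u'\|^2+\|v'\|^2\le8U^4$. For $S\le\theta/U$, (5) gives
$$(1+\theta)\|E\|\le(1+\theta)(5\theta^4+4\theta^3)\le\theta(1-\theta)\le\theta(1-S).$$
This proves the norm inequality in (3). Positivity follows by continuity. $\square$

**Theorem 4.1.** Let $\chi=1$, and let $\gamma\le1/2$ satisfy $\Phi_n(\gamma)\le\theta$; for example, $\gamma=\tau_\theta/\sqrt n$. Suppose that either

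- $\beta\le\gamma$, or
- $\beta\in(0,1)$ is arbitrary and Step 2 also rejects every candidate with $|\mu_k^z/\mu_k-1|>\gamma$.

Under Assumption 2.1 and (1), the iterates stay in $\mathcal N(\theta)$ and the algorithm stops within $O(\rho^2nL/\theta)$ iterations.

*Proof.* The first claim follows from Lemma 4.1.

Let $p,d$ be the factors in (4) at $(z,s)=(z^k,s^k)$, so that $d=\mu_k/\mu_0$. Put $\hat x=px^0+(1-p)x^*$ and $\hat s=ds^0+(1-d)s^*$. From $(z-\hat x)^\top(s-\hat s)=0$, we obtain
$$p\,s^\top x^0+d\,z^\top s^0\le z^\top s+\hat x^\top\hat s\le n\mu_k^z+2\rho n\mu_k\le5\rho n\mu_k^z .$$
Consequently, $\bar u=p(x^0-x^*)/z$ and $\bar v=d(s^0-s^*)/s$ have norm $O(\rho^2n)$.

The vectors $u-\bar u$ and $v-\bar v$ are orthogonal with respect to the weights $z_is_i$, and their sum is $e-\bar u-\bar v$. Hence $\|u\|,\|v\|=O(\rho^2n)$. By Lemma 4.2, each iteration multiplies $d$ by at most $1-\Omega(\theta/(\rho^2n))$. By (4), the algorithm stops once $d\le\epsilon/\mu_0$. $\square$

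### 4.2 Breakdown of Algorithm 1 and the threshold

In this subsection, we run Algorithm 1 on (A) and put $N=n-1$. The coordinates $2,\dots,n$ remain equal by symmetry, and all points are dual feasible. Solving the systems in Step 3 gives
$$\dot s=\varphi a,\qquad \varphi=\frac b{\sum_ia_i^2z_i/s_i},\qquad \ddot s=-2\varphi(1-\bar v)a,\qquad u'=2v\circ(v-\bar ve), \tag{9}$$
where $\bar v$ is now the mean of $v=\varphi a/s$ with weights $a_i^2z_i/s_i$.

**Lemma 4.3.** Let $T=2\theta/\|a\|$ and $t=\kappa T$. Suppose that $t\le(1-\beta)/7$ and $\beta t\le(1-\beta)\theta/2$. For all sufficiently small $b>0$, the iteration $k=1$ satisfies $\alpha_1<\pi/2$ and
$$1-\beta\le\frac{\mu_1^z}{\mu_1}\le1-\beta+\frac\beta n,\qquad 1\le\sigma:=\frac{s_2(\alpha_1)}{s_1(\alpha_1)}\le\Big(1-\frac{4t}{1-\beta}\Big)^{-1}.$$

*Proof.* All limits are taken as $b\to0$.

*The first iteration.* Here $\varphi=b/\|a\|^2$. With $\tau=S\varphi/(1-S)$, (9) gives
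$$x(\alpha)/(1-S)=e+\tau a+O(\tau\varphi),\qquad s(\alpha)=e+O(\varphi).$$
Hence (3) implies that $\tau\to T$ at $\alpha_0$. Since $\mu_1=1-\sin\alpha_0$, it follows that $\mu_1\to0$ and $\varphi/\mu_1\to T$.

Solving the limiting corrector system gives
$$x^1/\mu_1\to\bar x=e+\bar\lambda a\circ(e+Ta),\qquad s^1\to\bar s=e-\bar\lambda a,$$
where
$$\bar\lambda=\frac{T\|a\|^2}{\sum_ia_i^2(1+Ta_i)}\in\Big[\frac T{1+t},\,T\Big].$$
Thus $1\le\bar x_2\le\bar x_1\le1+t+t^2$. Moreover,
$$\bar x_i\bar s_i=1+\bar\lambda(T-\bar\lambda)a_i^2-\bar\lambda^2Ta_i^3\in[1-t^3,1+t^3].$$

*The momentum step.* We have $\delta\to-e$. After division by $\mu_1$, the two terms in (2) tend to $\beta\bar x_2<1$ and to $1$. So the candidate is full, and after division by $\mu_1$ it tends to $\bar z=\bar x-\beta\bar x_2e$. Explicitly,
$$\bar z_2=(1-\beta)\bar x_2,\qquad \bar z_1=(1-\beta)(1+\omega)\bar x_1,\qquad 0\le\omega\le\frac{\beta t}{1-\beta}\le\frac\theta2 .$$
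Since $t\le\min\{1/7,2\theta\}$, the two values of $\bar z_i\bar s_i$ differ by a factor at most
$$(1+\theta/2)\frac{1+t^3}{1-t^3}\le(1+\theta/2)(1+\theta/8)<1+\theta .$$
Only one coordinate differs from the others, so the candidate is adopted. Also, $\mu_1^z/\mu_1$ tends to $(1-\beta)(1+\omega\bar x_1\bar s_1/n)<1-\beta+\beta/n$. The lower bound $1-\beta$ holds in every iteration.

*The second arc.* Since $\bar z\ge(1-\beta)e$ and $\bar s\le e$, we now have $\varphi\le T/(1-\beta)+o(1)$. In particular, $0<v<e$. By (9), for every $\alpha\in[0,\pi/2]$,
$$s(\alpha)=e-\lambda(\alpha)a,\qquad 0<\lambda^1\le\lambda(\alpha)\le\lambda^1+3\varphi\le\frac{4T}{1-\beta}.$$
This gives the bounds on $\sigma$. Finally, $s(\pi/2)>0$ and $a^\top x(\pi/2)=b\ne0$, so (3) fails near $\pi/2$. $\square$

We next compute the corrector for $k=1$. Let $g=e/q-e$. The conditions $\Delta s\in\mathbb Ra$ and $a^\top\Delta x=0$ become $\eta_1=\kappa\sigma\eta_2$ and $\kappa\sigma q_1\xi_1+Nq_2\xi_2=0$. Together with $\xi+\eta=g$, they yield
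$$\xi_1=\frac{g_1-H}{1+G},\qquad \eta_1=\frac{H+Gg_1}{1+G},\qquad H=\kappa\sigma g_2,\qquad G=\frac{\kappa^2\sigma^2q_1}{Nq_2}. \tag{10}$$
In addition, (3) implies
$$|q_1\hat\mu_1/\mu_1^z-1|\le2\theta,\qquad |q_2\hat\mu_1/\mu_1^z-1|\le2\theta/\sqrt N. \tag{11}$$

**Theorem 4.2.** Let $\chi\in(0,1]$, $\beta\in(0,1)$ and $n\ge1+225/(\chi\beta(1-\beta))^2$. Take $\kappa=(1-\beta)\sqrt{n-1}/5$ in (A). If $b$, and then $\epsilon$, are sufficiently small, then $x^2$ has a negative component. In the next iteration, no step size satisfies (3).

*Proof.* We have $\sqrt N\ge60$, $\kappa\ge3$ and $t\le0.4\,\theta(1-\beta)$. Hence Lemma 4.3 applies and gives $\sigma<2$. It also gives
$$\frac{1-1/(15\sqrt N)}{1-\beta}\le\frac{\mu_1}{\mu_1^z}\le\frac1{1-\beta}.$$
Since $\hat\mu_1/\mu_1^z=1+\chi(\mu_1/\mu_1^z-1)$, (11) yields
$$G<0.26,\qquad 1+g_1<\frac{2.42}{1-\beta},\qquad g_2\ge\frac{\chi\beta-N^{-1/2}}{1-\beta}.$$
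Therefore
$$H\ge\frac{\chi\beta\sqrt N-1}5\ge\frac{2.8}{1-\beta}>1+g_1+G .$$
By (10), $\xi_1<-1$, so the first component of $x^2$ is negative.

If $\epsilon<\mu_2$, the algorithm has not stopped. A momentum step preserves signs, so (3) fails for all small $\alpha$ in the next iteration. $\square$

For $\chi=1$, let $\beta^*(n,\theta)$ be the supremum of the numbers $\bar\beta\le1$ with the following property. For every $\beta<\bar\beta$ and every $\epsilon$, Step 5 always returns a point of $\mathcal N(\theta)$ on all $n$-variable instances satisfying Assumption 2.1 and (1).

**Theorem 4.3.** For $n\ge3601$,
$$\frac{\tau_\theta}{\sqrt n}\le\beta^*(n,\theta)\le\frac{30}{\sqrt{n-1}} .$$
The lower and upper limits of $\sqrt n\,\beta^*(n,\theta)$ as $n\to\infty$ are both $2\sqrt\theta+O(\theta)$ as $\theta\to0$.

*Proof.* The first claim follows from Theorems 4.1 and 4.2.

For the lower limit, let $\theta<1/16$ and $\tau=2\sqrt\theta-8\theta$. Then
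$$\lim_{n\to\infty}\Phi_n(\tau/\sqrt n)\le\frac{(\tau+2\theta)^2+4\theta^2}{4(1-2\theta)}<\theta,$$
so the lower limit is at least $\tau$.

For the upper limit, let $\theta\le1/20$, $0<\tau\le1$, $\beta=\tau/\sqrt n$ and $\kappa=\sqrt N$. Then $t=\sqrt2\theta$, and Lemma 4.3 applies for large $n$. By that lemma and (11), each of $\sigma$, $q_1$ and $G$ is $1+O(\theta)$, and $H=\tau+O(\theta)$. The implied constants are absolute.

Now (10) gives $\xi_1=-\tau/2+O(\theta)$ and $\eta_1=\tau/2+O(\theta)$. Take $\tau=2\sqrt\theta+c_0\theta$ with a sufficiently large absolute constant $c_0$. For small $\theta$, we obtain $|q_1\xi_1\eta_1|>\theta$. By (6), $(x^2,s^2)\notin\mathcal N(\theta)$. $\square$

The experiments in [6] use $\theta=1/4$ and $n\le9253$. Since $\Phi_{10^4}(0.001)<0.23$, their setting $\beta=0.001$ preserves the neighborhood at these sizes. Their setting $\beta=0.5$ can break down at $n=3601$.

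### 4.3 An exponential lower bound for $\chi=0$

We now run Algorithm 1 on (B) with $\chi=0$ and $\epsilon=4^{-M}$. The parameters $\theta$ and $\beta$ are fixed, and $M$ is sufficiently large. Implied constants depend only on $\theta$ and $\beta$.

The Newton systems have unique solutions, so all visited points and directions are *symmetric*. That is, they agree across the ballast variables, across the gauge variables, and across the copies of $K$. Furthermore,
$$\frac{\mu_k}{d_k}=\prod_{i<k}\frac{\mu_i^z}{\mu_i}. \tag{12}$$

The next proposition shows that the momentum collapses the duality measure while the residual factors stay above $1/N$. We prove it in Section 4.4.

**Proposition 4.1.** For $1\le k\le M^2$, we have $d_k\ge p_k>1/N$ and $\mu_k^z\le(1-\beta/2)\mu_k$.

Later momentum steps cannot reverse this collapse.

**Lemma 4.4.** The inequality $\mu_k^z\le\mu_k$ fails for at most one $k$.

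*Proof.* A truncated candidate with $\beta_k>0$ is adopted at most once, since it makes $p$ zero permanently. In the following iteration, (2) gives weight zero.

We prove the inequality for all other iterations by induction. We may assume that a full candidate is adopted and that $\mu_k<\mu_{k-1}$.

A gauge slack always equals 1, so the corrector makes each gauge variable exactly $\mu_k$. Hence $z_i^k<x_i^k$ on these variables.

Every variable belongs to a group of at least $M$ equal variables. Since $(x^k,s^k)$ and $(z^k,s^k)$ lie in $\mathcal N(\theta)$, it follows that
$$z_i^k/x_i^k=(\mu_k^z/\mu_k)(1+O(M^{-1/2}))\qquad\text{for every }i.$$
If $\mu_k^z>\mu_k$, the gauge variables force $\mu_k^z/\mu_k=1+O(M^{-1/2})$. Then $\beta=\|z^k/x^k-e\|_\infty=O(M^{-1/2})$, which is a contradiction. $\square$

**Theorem 4.4.** Let $\chi=0$, and fix any $\theta\in(0,1/(2+\sqrt2))$ and $\beta\in(0,1)$. For all sufficiently large $M$, Algorithm 1 needs at least $2^{M/2}$ iterations on (B). Here $n=M^{30}+2M^2+M$, $\rho=2$ and $L=M\ln4$.

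*Proof.* By (12), Proposition 4.1 and Lemma 4.4,
$$\mu_k^z\le2(1-\beta/2)^{M^2-1}\qquad(k\ge M^2). \tag{13}$$

Let $y_0^*\in[-1/(2N),0)$ be an odd multiple of $2^{-M}$. There are at least $2^M/(4N)-1$ such numbers. The factor $d$ changes only along arcs, and it does so continuously. It exceeds $1/N$ at iteration $M^2$, and it must reach $4^{-M}$ before the algorithm stops. Hence some arc with $k\ge M^2$ contains a point with $d=-y_0^*$.

Let $f$ be the first copy of $K$ at this point, and let $h=h(f)$. By (4) and (8), $a^\top x\le-1/2$, so $h\ge1/(4M)$. Take $f^*$ and $V$ from Lemma 3.1. Then (7) and (3) give
$$N^{-2}h\,V(f/h)=s^\top(f-hf^*)\le s^\top f\le4M\mu_k^z .$$
By (13), $V(f/h)<4^{-M}/M^2$. Hence $(y_0,\dots,y_{M-1})$ has the same signs at $f$ as at $f^*$. The arcs therefore visit at least $2^M/(4N)-1$ different sign vectors with no zero entry.

Along one arc, each $y_i$ is a linear combination of $1$, $\sin\alpha$ and $\cos\alpha$. It either vanishes identically or has at most two zeros. So one arc visits at most $2M+1$ such sign vectors, and the number of iterations is at least
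$$\frac{2^M/(4M^{30})-1}{2M+1}\ge2^{M/2}.\qquad\square$$

### 4.4 Proof for Proposition 4.1

For a symmetric vector, the subscript $b$ denotes its ballast value, and the subscript $R$ denotes its remaining $O(M^2)$ coordinates.

Call a visited point *regular at scale* $\mu$ if $|s_b-1|\le1/4$ and $|x_is_i/\mu-1|\le2\theta$ for all $i$. At such a point, (7) gives $h=O(M\mu)$ on each copy. Since $a_R$ has only $2M$ nonzero entries, all equal to $-2$, we obtain
$$x_b=\Theta(\mu),\qquad \|x_R\|_\infty=O(M\mu),\qquad \|a_R\circ x_R\|=O(M^2\mu),\qquad \|a_R/s_R\|=O(M^2). \tag{14}$$

**Lemma 4.5.** At a regular point, let $\xi,\eta$ be symmetric vectors such that $s\circ\eta\in\operatorname{range}A^\top$ and $x\circ\xi$ satisfies the cone rows. Put
$$g=\xi+\eta,\qquad r=\frac{a^\top(x\circ\xi)}{Nx_b},\qquad B=\|g_R\|+M^2(|g_b|+|r|).$$
Then $\|\xi_R\|+\|\eta_R\|=O(B)$ and $\xi_b=r+O(M^2B/N)$.

*Proof.* The vector $s\circ\eta-s_b\eta_ba$ is a combination of cone rows. Hence $\xi_R$ and $\eta_R-s_b\eta_ba_R/s_R$ are orthogonal with respect to the weights $x_is_i$. By (14),
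$$\|\xi_R\|=O(\|g_R\|+M^2|g_b|+M^2|\xi_b|).$$
The definition of $r$ and (14) give $\xi_b=r+O(M^2\|\xi_R\|/N)$. Since $M^4/N\to0$, these two estimates prove the claim. $\square$

*Proof of Proposition 4.1.* Put $q^k=x^k\circ s^k/\mu_k$ and $c_1=\min\{\theta,\beta\}/2$. Initially, $q^0=e$ and $s_b^0=\mu_0=1$. We prove by induction that, for $1\le k\le M^2$,
$$\|q^k-e\|\le\frac1M,\qquad |s_b^k-s_b^{k-1}|\le M^{-4},\qquad \mu_k\le(1-c_1)\mu_{k-1}. \tag{15}$$
The implied constants below do not depend on $k$.

Suppose that (15) holds up to $k$. Then $|s_b^k-1|\le M^{-2}$, so the iterate is regular. By (14), $a^\top x^k>0$. Hence (8) gives $d_k\ge p_k>1/N$, and the algorithm has not stopped.

*The momentum step, for $k\ge1$.* Define the vector $t$ by $x_i^{k-1}/\mu_{k-1}=\exp(t_i)\,x_i^k/\mu_k$. Let
$$J=(x^k/\mu_k-x^{k-1}/\mu_{k-1})_R^\top(s^k-s^{k-1})_R .$$
The $i$th term of $J$ is $q_i^k(1-\exp t_i)+q_i^{k-1}(1-\exp(-t_i))$. Since $q_i^k,q_i^{k-1}\ge1/2$, this term is at most $-t_i^2/2+(q_i^{k-1}-q_i^k)t_i$. Therefore
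$$J\le-\tfrac12\|t_R\|^2+\tfrac2M\|t_R\| .$$
Modulo cone rows, $s^k-s^{k-1}$ equals $(d_k-d_{k-1})r_c^0+(s_b^k-s_b^{k-1})a$. Thus (14) and (15) give $|J|=O(M^{-2})\|t_R\|$. Combining the two bounds yields $\|t_R\|=O(1/M)$.

On the ballast, $x_b^k/\mu_k=q_b^k/s_b^k$ and $|q_b^k-1|\le N^{-1/2}$. The same holds at $k-1$, so $t_b=O(M^{-4})$. Hence $\|t-t_be\|=O(1/M)$.

Now $\delta_i/x_i^k=1-\Lambda\exp t_i$, where $\Lambda=\mu_{k-1}/\mu_k\ge1/(1-c_1)$. Consequently, the vector $w=\beta(\delta/x^k)/\|\delta/x^k\|_\infty$ satisfies
$$w_b=-\beta+O(1/M),\qquad \|w-w_be\|=O(1/M).$$
By (14), the point $z=x^k\circ(e+w)$ has $a^\top z>0$. Its residual factor in (8) is therefore positive, so the candidate is full and equals $z$.

The vector $z\circ s^k/\mu_k$ is within distance $O(1/M)$ of $(1+w_b)e$. Hence the candidate is adopted, and
$$\|z^k\circ s^k/\mu_k^z-e\|=O(1/M),\qquad \mu_k^z\le(1-\beta/2)\mu_k. \tag{16}$$
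The first estimate in (16) also holds for $k=0$.

*The derivatives.* Apply Lemma 4.5 at $(z^k,s^k)$ to $\xi=-v$ and $\eta=v-r_c^k/s^k$. Since $A(z^k\circ\xi)=-b$, we have $r=1/(Nz_b^k)=\Omega(1/N)$. Also, $g_b=0$ and $\|g_R\|=O(M^2/N^2)$. Therefore
$$\nu:=-v_b=\frac{1+o(1)}{Nz_b^k}>0,\qquad \|v_R\|=O(M^2\nu). \tag{17}$$

Put $W=\nu(1+\nu)$. Apply the lemma to $(u',v')$, for which $r=0$, $g_b=2W$ and $\|g_R\|=O(M^4W)$. We obtain
$$u_b'=o(W),\qquad v_b'=(2+o(1))W,\qquad \|u_R'\|+\|v_R'\|=O(M^4W). \tag{18}$$

*The arc.* The quantity $\zeta=\nu S/(1-S)$ increases continuously from $0$ to $\infty$ on $[0,\pi/2)$. While $\zeta\le1$, we have
$$\zeta\le(1+\nu)S\le1,\qquad \frac{WC}{1-S}\le\zeta(1+\nu)S\le\zeta .$$
In this range, (5) and (18) give
$$E_b=WC^2-(2+o(1))(1+\nu)WSC\le-(1-o(1))(1+\nu)WSC .$$
Since $C\ge S^2/2$, it follows that $|E_b|/(1-S)\ge\zeta^3/3$.

On the other hand, there are $N$ ballast variables, so (3) forces $|E_b|/(1-S)=O(N^{-1/2})$ for $\alpha\le\alpha_k$. By continuity, $\alpha_k<\pi/2$, and $\zeta=O(N^{-1/6})=O(M^{-5})$ at $\alpha_k$.

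We now substitute (17) and (18) into
$$\frac{x(\alpha)}{(1-S)z^k}=e+\frac{Sv+Cu'}{1-S},\qquad \frac{s(\alpha)}{s^k}=e-Sv+Cv'.$$
At $\alpha_k$, both vectors have ballast value $1+O(M^{-5})$. Their remaining parts are within distance $O(1/M)$ of $e$.

*The corrector.* The endpoint of the arc is therefore regular at scale $\mu_{k+1}$. The vector $g=e/q-e$ in (6) has $g_b=O(N^{-1/2})$ by (3). It has $\|g_R\|=O(1/M)$ by (16) and the preceding paragraph. Lemma 4.5 gives
$$\|\xi_R\|+\|\eta_R\|=O(1/M),\qquad |\xi_b|+|\eta_b|=O(N^{-1/2}).$$
Hence (6) yields $\|q^{k+1}-e\|=O(M^{-2})$, and we also have $|s_b^{k+1}-s_b^k|=O(M^{-5})$. For large $M$, these are the first two inequalities of (15) at $k+1$.

For $k\ge1$, the third inequality follows from (16). For $k=0$, (17) gives $\|v\|=O(N^{-1/2})$, so Lemma 4.2 with $U=2$ gives $\sin\alpha_0\ge\theta/2$. This completes the induction, and (16) gives the remaining claim of the proposition. $\square$

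## 5 Conclusion

The centrality test alone does not control a momentum step of fixed relative size. If the corrector gives a fixed positive weight to the old duality measure, the iterates can leave the orthant. If it uses only the new measure, the number of iterations can be exponential in a power of $n$. For the method of [6], the safe range of the restarting parameter has order $1/\sqrt n$. The bound $O(nL)$ holds for all $\beta$ once the change in the duality measure is tested as well.

We did not optimize the exponent $1/30$, and the exact threshold constant for a fixed $\theta$ remains open. Our examples do not decide whether the Mehrotra type Algorithm 2 of [6], which has no acceptance test, always converges.
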